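# The Hardness of Approximating the Number of Agents in Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coverage games of Kupferman and Shenwald, a coverer operates $k$ agents against a disruptor, and each of $m$ Büchi or co-Büchi objectives has to be satisfied by some agent. Deciding whether the coverer wins is PSPACE-complete, but takes polynomial time when $k\ge m$. We determine how far the problem can be eased by allowing more agents than necessary.

For every $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish games in which $m^{\varepsilon}$ agents suffice from games that require $m^{1-\varepsilon}$ agents. The same construction gives games in which $m^\varepsilon$ agents suffice, yet every winning team of fewer than $m^{1-\varepsilon}$ agents needs $2^{m^{\Omega(1)}}$ memory states.

Two further bounds assume that circuit satisfiability requires randomized time exponential in the number of inputs. Under this assumption, the best polynomial-time approximation ratio for the number of agents is $\Theta(m/\log m)$. Under the same assumption, for every fixed $k\geq 2$, no polynomial-time algorithm distinguishes $k$ agents from $m^{1-1/k-\varepsilon}$ agents.

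## Introduction

Games on graphs are a standard model for the synthesis of reactive systems and for planning against an adversary. When one play cannot satisfy all the objectives, the system may share them among several agents. Kupferman and Shenwald [KS26] model this by *coverage games* (CGs). One player, *Coverer*, operates $k$ agents, each moving its own token and seeing only its own play. The other player, *Disruptor*, responds to all of them with one strategy. Coverer wins if she can guarantee that each of $m$ objectives holds in one of the $k$ plays.

For Büchi and co-Büchi objectives, deciding whether Coverer wins is PSPACE-complete. It is NP-complete with a fixed number of agents, already with two, and it is polynomial when $k\ge m$ [KS26]. The last fact suggests a way around the first two. A designer may be glad to deploy ten times the necessary number of robots, or even its square, if a plan can then be computed efficiently.

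The known lower bounds leave this possibility open. In the PSPACE reduction of [KS26], twice as many agents can occupy both literals of every existential variable, so the reduction gives no gap beyond $2$. One-player CGs contain set cover, which makes a ratio of $(1-\varepsilon)\ln m$ NP-hard [Fei98, DS14]. We know of no stronger earlier bound. A large gap also cannot be obtained by simple padding. Copies of an objective cost no additional agents, and whether any number of agents suffices can be decided in polynomial time.

We show that the trivial solution, one agent per objective, is close to the best that an efficient algorithm can guarantee. Let $\mathrm{cov}$ be the least number of agents with which Coverer wins, and let $N$ be the size of the game. Table 1 lists our results. Hypothesis (H), stated in Section 4, says that satisfiability of general Boolean circuits requires randomized time exponential in the number of inputs.

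| Task | Bound | Assumption | Theorem |
|---|---|---|---|
| Approximate $\mathrm{cov}$ within $\lceil m/t\rceil$ | time $3^t N^{O(1)}$ | none | 2.2 |
| Distinguish $\mathrm{cov}\le m^\varepsilon$ from $\mathrm{cov}\ge m^{1-\varepsilon}$ | PSPACE-hard | none | 3.1 |
| Win with fewer than $m^{1-\varepsilon}$ agents when $\mathrm{cov}\le m^\varepsilon$ | may need memory $2^{m^{\Omega(1)}}$ | none | 3.6 |
| Approximate $\mathrm{cov}$ within $o(m/\log m)$ | not in polynomial time | (H) | 4.4 |
| Distinguish $\mathrm{cov}\le k$ from $\mathrm{cov}\ge m^{1-1/k-\varepsilon}$, for fixed $k\ge2$ | not in polynomial time | (H) | 4.5 |

*Table 1. The results hold for both Büchi and co-Büchi objectives, and for every fixed $0<\varepsilon<1/2$.*

The first row matches the fourth, by taking $t=\Theta(\log m)$. It also shows that the exponent in the second row is optimal: a ratio of $m^{1-o(1)}$ is not PSPACE-hard unless all of PSPACE has subexponential-time algorithms.

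Related optimization problems have been studied for a single token. Maximizing the number of visited targets is PSPACE-complete [CdAM08, BFH+26], and small winning strategies are hard to approximate [Ehl11]. Outside of games, the closest problem is coloring, which Lemma 4.1 embeds in CGs. The chromatic number of an $m$-vertex graph is NP-hard to approximate within $m^{1-\varepsilon}$ [Zuc07], and 2-colorable hypergraphs are NP-hard to color with any constant number of colors [DRS05]. Our bounds go beyond what these results give for CGs. In particular, graph coloring is in NP and can be approximated within $O(m(\log\log m)^2/\log^3 m)$ [Hal93], a ratio that Theorem 4.4 excludes for CGs under (H).

The main technical step is the PSPACE lower bound. It uses neither the PCP theorem nor its analogue for PSPACE [CFLS95]. The agents evaluate the same quantified formula in many rounds. If the formula is true, one team passes through all the rounds and loses a few agents in each. If it is false, every team responsible for many objectives is forced to split, and every part must play the next round on its own. A concave potential function shows that the teams multiply almost as fast as their responsibilities shrink. The bounds under (H) combine a simpler form of this repeated splitting with a gap construction of Marx [Mar13].

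## 1. Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$.

### 1.1. Coverage games

A *game graph* $G=\langle V_1,V_2,v_0,E\rangle$ is a finite directed graph on $V=V_1\uplus V_2$, with initial vertex $v_0$, in which every vertex has a successor. Coverer owns $V_1$ and Disruptor owns $V_2$. A *history* is a finite path. A *strategy* of a player maps each history ending in one of her vertices to a successor of that vertex. A starting vertex and a strategy for each player determine an infinite path, called a *play*. A play satisfies the *Büchi* objective $\alpha\subseteq V$ if it visits $\alpha$ infinitely often, and the *co-Büchi* objective $\alpha$ if it visits $\alpha$ finitely often.

Let $\beta$ be a set of $m$ objectives of one of these types. A tuple $F=\langle f^1,\dots,f^k\rangle$ of Coverer strategies, one per agent, *covers* $S\subseteq\beta$ from $v$ if, for every Disruptor strategy $g$, every objective in $S$ is satisfied by the play of $f^i$ and $g$ from $v$ for some $i$. We call $F$ *covering* if it covers $\beta$ from $v_0$.

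Let $c(v,S)$ be the least number of agents that can cover $S$ from $v$, or $\infty$ if there is none. In particular, $c(v,\emptyset)=0$. Since two teams can be run side by side,
$$c(v,S)\le c(v,S\cup S')\le c(v,S)+c(v,S'). \tag{1}$$
We put $\mathrm{cov}=c(v_0,\beta)$ and $N=|E|+m|V|$. An algorithm *approximates $\mathrm{cov}$ within $r$* if it returns a value between $\mathrm{cov}$ and $r\cdot\mathrm{cov}$.

An agent *uses $M$ memory states* if its move depends only on the current vertex and on the state of a deterministic $M$-state automaton that reads the history. It is *memoryless* if $M=1$.

Our lower bounds use *terminal games*. In these, the only cycles are self-loops on *sinks*, which are vertices with no other outgoing edge. Each sink is labeled by a subset of a set $Z$, and $\mathit{sink}(P)$ denotes a sink labeled $P$. An element $z\in Z$ stands for the objective of ending in a sink whose label contains $z$. This is the Büchi objective formed by these sinks, and also the co-Büchi objective formed by the other sinks. Hence each lower bound applies to both types. In our games, any two elements of $Z$ are separated by some label, so we identify $Z$ with $\beta$.

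### 1.2. Teams and their responsibilities

Fix a tuple $F$ and a starting vertex. For a history $h$ from that vertex, the *team* $A(h)$ is the set of agents whose strategies agree with all of Coverer's moves in $h$. Its *responsibility* $R(h)$ is the set of objectives that these agents cover from the last vertex of $h$, when they continue as they would after $h$. Thus $F$ is covering iff $R(v_0)=\beta$.

**Lemma 1.1.** *Let $h$ end in $u$, and let $u'$ range over the successors of $u$.*

- *(a) If $u\in V_2$, then $A(hu')=A(h)$ and $R(h)\subseteq R(hu')$ for every $u'$.*
- *(b) If $u\in V_1$, then $A(h)$ is the disjoint union of the sets $A(hu')$, and $R(h)\subseteq\bigcup_{u'}R(hu')$. Also, $c(u,R(hu'))\le|A(hu')|$.*
- *(c) If $A(h)=\emptyset$, then $R(h)=\emptyset$. If $u=\mathit{sink}(P)$, then $R(h)\subseteq P$.*

*Proof.* Satisfaction of an objective does not depend on a finite prefix of the play. If $\alpha\notin R(hu')$, then Disruptor has a strategy $g_{u'}$ from $u'$ against which no agent of $A(hu')$ satisfies $\alpha$. In case (a), she can move to $u'$ and follow $g_{u'}$, so $\alpha\notin R(h)$. In case (b), suppose that $g_{u'}$ exists for every $u'$. The single strategy that follows $g_{u'}$ after a first move to $u'$ shows that $\alpha\notin R(h)$. The remaining assertions are immediate from the definitions. ∎

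## 2. An Approximation Algorithm

We begin with the upper bound. The next lemma is a variant of the characterization of covering strategies by forks in [KS26]. It says that the agents may as well travel together until their objectives can be divided.

For a nonempty $S\subseteq\beta$ and $k\ge1$, let $U(S,k)$ be the set of vertices $u$ such that $c(u,S')+c(u,S'')\le k$ for some partition of $S$ into nonempty sets $S'$ and $S''$.

**Lemma 2.1.** *We have $c(v,S)\le k$ iff Coverer can force a single play from $v$ to visit $U(S,k)$ or to satisfy all the objectives in $S$.*

*Proof.* Given such a strategy, all $k$ agents follow it, and they divide into two teams if they reach $U(S,k)$.

Conversely, suppose that $k$ agents cover $S$ from $v$. Coverer moves a single token so as to maintain $S\subseteq R(h)$ for as long as possible. Disruptor's moves preserve this invariant.

Suppose that no move from a Coverer vertex $u$ preserves it. By Lemma 1.1(b), there is a successor $u'$ for which $S'=S\cap R(hu')$ is a nonempty proper subset of $S$. That lemma and (1) give
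$$c(u,S')\le|A(hu')|,\qquad c(u,S\setminus S')\le |A(h)|-|A(hu')|.$$
Hence $u\in U(S,k)$.

Suppose instead that the invariant holds along the whole play. The teams along the play are nonempty and only shrink, so they are constant from some prefix $h$ on. If Disruptor follows the play after $h$, then all the agents of $A(h)$ generate this same play. As $S\subseteq R(h)$, it satisfies all of $S$. ∎

**Theorem 2.2.** *For every $t\in[m]$, the value $\mathrm{cov}$ of a Büchi or co-Büchi CG can be approximated within $\lceil m/t\rceil$ in time $3^tN^{O(1)}$.*

*Proof.* For a singleton $S$, the set $U(S,k)$ is empty, so $c(v,S)\in\{1,\infty\}$. By (1), every finite value $c(v,S)$ is therefore at most $|S|$.

Given a block $B\subseteq\beta$, we compute $c(v,S)$ for all $v$ and all $S\subseteq B$, in order of increasing $|S|$. For each $k\le|S|$, we find $U(S,k)$ by trying all partitions of $S$. We turn its vertices into sinks that satisfy all the objectives. The game of Lemma 2.1 is then a generalized Büchi game or a co-Büchi game, and can be solved in polynomial time (see [CDHL16]). Since $\sum_{S\subseteq B}2^{|S|}=3^{|B|}$, the total time is $3^{|B|}N^{O(1)}$.

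Now partition $\beta$ into $\lceil m/t\rceil$ blocks of size at most $t$, and return $\sum_Bc(v_0,B)$. By (1), the sum is at least $\mathrm{cov}$, and each term is at most $\mathrm{cov}$. ∎

## 3. The Complexity of Approximate Coverage

In this section we prove the main lower bound and derive its consequence for memory.

**Theorem 3.1.** *For every $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish $\mathrm{cov}\le m^\varepsilon$ from $m^{1-\varepsilon}\le\mathrm{cov}\le m$, already for terminal games with $O(m^\varepsilon)$ edges. Consequently, approximating $\mathrm{cov}$ within $N^{1-\varepsilon}$ is PSPACE-hard.*

The idea is to associate a small set $P_l$ of objectives with each literal $l$. A team that makes $l$ true may drop one agent that takes care of $P_l$. Later, the team proves that $l$ is true by no longer being responsible for $P_l$.

A team could try to make both $l$ and $\neg l$ true by splitting. However, Disruptor decides whether the drop is offered, and she may instead send both parts to a new round. There she chooses new sets $P_l$ that fit the responsibility of each part.

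### 3.1. The construction

Let $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $n\ge2$ and $\varphi$ is a nonempty conjunction of clauses, each with two or three distinct literals. Deciding such formulas is PSPACE-complete. Fix an integer $d\ge2$ and let $L=3n^2+7n$. Choose a prime $q$ between $q_0$ and $2q_0$, where $q_0=\max\{|\Phi|,16d(L+1)^d\}$, and put
$$\eta=\frac{16d}{q}\le (L+1)^{-d},\qquad w=32d(n+2),\qquad T=q^2 .$$

The set $Z$ of objectives consists of the polynomials over $\mathbb F_q$ of degree less than $d$. Thus $m=q^d$. Since $2nw\le q$, we can fix pairwise disjoint sets $I_l\subseteq\mathbb F_q$ of size $w$, one for each of the $2n$ literals. A *test* is a triple $\tau\in\mathbb F_q^3$. It defines the pairwise disjoint sets
$$P_l^\tau=\{z\in Z:\ \tau_2\cdot z(\tau_1)+\tau_3\in I_l\}.$$
This is a standard hash family in the style of [CW79]. Any two distinct polynomials differ at some point, so they are separated by some $P^\tau_l$.

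**Lemma 3.2.** *For every $S\subseteq Z$ with $|S|\ge q$, there is a test $\tau$ such that, for every literal $l$,*
$$(n+2)\eta|S|\ \le\ |S\cap P_l^\tau|\ \le\ 3(n+2)\eta|S|.$$

*Proof.* Choose $\tau$ uniformly. Let $p=w/q=2(n+2)\eta$ and $X=|S\cap P^\tau_l|$. Then $\mathbb E X=p|S|$.

Two distinct polynomials agree at $\tau_1$ with probability less than $d/q$. If they disagree there, their hash values are independent and uniform. So both lie in $P_l^\tau$ with probability at most $p^2+pd/q$, and
$$\operatorname{Var}X\le p|S|+pd|S|^2/q\le 2pd|S|^2/q .$$
By Chebyshev's inequality, $X$ deviates from its mean by more than $p|S|/2$ with probability at most $8d/w=1/(4(n+2))$. A union bound over the $2n$ literals completes the proof. ∎

The game graph has vertices $\mathit{start}_0,\dots,\mathit{start}_T$. The first is initial, and the last is $\mathit{sink}(Z)$. For $r<T$, Disruptor owns $\mathit{start}_r$. There she chooses a test $\tau$ and moves to the vertex $\mathit{var}_1$ of a separate copy, indexed by $(r,\tau)$, of the following gadget. In the table, $i\in[n]$, $l\in\{x_i,\neg x_i\}$, and $C$ is a clause.

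| Vertex | Owner | Successors |
|---|---|---|
| $\mathit{var}_i$ | Coverer if $Q_i=\exists$, otherwise Disruptor | $\mathit{set}_{x_i}$ and $\mathit{set}_{\neg x_i}$ |
| $\mathit{set}_l$ | Disruptor | $\mathit{drop}_l$ and $\mathit{start}_{r+1}$ |
| $\mathit{drop}_l$ | Coverer | $\mathit{sink}(P^\tau_l)$ and $\mathit{var}_{i+1}$ |
| $\mathit{var}_{n+1}$ | Disruptor | all the clauses |
| $C$ | Coverer | $\mathit{claim}_{l'}$ for each literal $l'$ of $C$ |
| $\mathit{claim}_l$ | Disruptor | $\mathit{sink}(Z\setminus P^\tau_l)$ and $\mathit{start}_{r+1}$ |

The game is terminal and has $O(Tq^3|\Phi|)=O(q^6)$ edges. For fixed $d$, it can be constructed in polynomial time.

**Lemma 3.3.** *Coverer always wins with $m$ memoryless agents. If $\Phi$ is true, then $\mathrm{cov}\le nT+1\le q^3$.*

*Proof.* For the first claim, assign one agent to each $z\in Z$. This agent never moves from a drop vertex to a sink. At a clause, it chooses a literal $l$ with $z\notin P^\tau_l$, which exists because the sets are disjoint. Every sink it can reach has $z$ in its label.

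Now let $\Phi$ be true, and let $nT+1$ agents travel together. In each gadget they follow a winning strategy of the existential player of $\Phi$, and at a clause they choose a true literal. At each drop vertex, one agent moves to the sink and the others continue.

A play has at most $nT$ drop vertices, so some agent is never dropped. It ends in $\mathit{sink}(Z)$ or in some $\mathit{sink}(Z\setminus P_l^\tau)$. In the second case, $l$ was made true in the same gadget, so another agent is in $\mathit{sink}(P^\tau_l)$. ∎

### 3.2. Forcing teams to split

We analyze the game under a condition that also serves for the memory bound. Let $h$ end in the vertex $\mathit{var}_1$ of a gadget, and let $\xi$ be an assignment to the variables. Denote by $h_\xi$ the extension of $h$ to $\mathit{var}_{n+1}$ of the same gadget that passes through $\mathit{set}_l$ and $\mathit{drop}_l$ for the true literals $l$ of $\xi$.

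A tuple $F$ is *refutable* if, for every such $h$, the universal player of $\Phi$ has a strategy for which every consistent assignment $\xi$ falsifies $\varphi$ or has $A(h_\xi)=\emptyset$. If $\Phi$ is false, every $F$ is refutable.

**Lemma 3.4.** *Let $F$ be refutable, let $h$ end in $\mathit{start}_r$ with $r<T$, and let $S\subseteq R(h)$ have size at least $q$. Then there are extensions $h_i$ of $h$ ending in $\mathit{start}_{r+1}$, and pairwise disjoint sets $S_i\subseteq S\cap R(h_i)$, such that:*

1. *the teams $A(h_i)$ are pairwise disjoint subsets of $A(h)$;*
2. *at least two of the sets $S_i$ have size at least $\eta|S|$;*
3. *$\sum_i|S_i|\ge(1-L\eta)|S|$.*

*Proof.* Let $\sigma=\eta|S|$, and enter the gadget of a test $\tau$ given by Lemma 3.2. We walk through the gadget, using Lemma 1.1 to maintain a history $h'$ and a set $S'\subseteq S\cap R(h')$. Initially, $S'=S$.

- At a universal variable, we follow the strategy given by refutability. At $\mathit{set}_l$, we move to $\mathit{drop}_l$. These moves leave $S'$ unchanged.
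- At $\mathit{drop}_l$, we move to the next variable vertex and remove $P_l^\tau$ from $S'$. The invariant is kept, since the responsibility at the other successor is contained in $P^\tau_l$. At most $3(n+2)\sigma$ elements are *removed*.
- At an existential variable or a clause, we partition $S'$ into sets $S_u\subseteq R(h'u)$, one for each successor $u$. If two parts have size at least $\sigma$, we *stop*. Otherwise, we move to a successor with a largest part, keep that part, and *discard* the others. Fewer than $\sigma$ elements are discarded at a variable, and fewer than $2\sigma$ at a clause.

Until we leave a clause vertex, at most $3n(n+2)\sigma+n\sigma=L\sigma$ elements are lost.

Suppose that we stop. Every successor $u$ belongs to Disruptor and has an edge to $\mathit{start}_{r+1}$. The histories $h'\cdot u\cdot\mathit{start}_{r+1}$ and the sets $S_u$ then have the three required properties.

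It remains to show that we do stop. Suppose that the walk reaches $\mathit{var}_{n+1}$, with assignment $\xi$. As $L\eta<1$, the set $S'$ is nonempty, and so is $A(h')$. By refutability, $\xi$ falsifies a clause, and we move to that clause.

If we do not stop there, we reach $\mathit{claim}_l$ for a false literal $l$. No element of $P^\tau_l$ was removed, since this set is disjoint from those of the true literals. Fewer than $(n+2)\sigma\le|S\cap P^\tau_l|$ elements were discarded. Hence $S'$ meets $P^\tau_l$. But Disruptor can move to $\mathit{sink}(Z\setminus P_l^\tau)$, so $S'\subseteq R(h')\subseteq Z\setminus P^\tau_l$, a contradiction. ∎

The lost fraction $L\eta$ is larger than the fraction $\eta$ that is guaranteed to split off. Nevertheless, for $\gamma<1$ and small $\eta$, the quantity $\eta^\gamma$ outweighs the loss. This gives the following bound.

**Lemma 3.5.** *Every refutable covering tuple has at least $q^{d-2}$ agents.*

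*Proof.* Let $\gamma=1-1/d$. We first claim that
$$y^\gamma-y\ge L\eta\qquad\text{for all }y\in[\eta,1/2]. \tag{2}$$
The left side is concave, so it suffices to check the endpoints. At $y=\eta$, it equals $\eta(\eta^{-1/d}-1)\ge L\eta$. At $y=1/2$, it equals
$$\frac{2^{1/d}-1}{2}\ge\frac1{3d}\ge 6^{1-d}\ge(L+1)^{1-d}\ge L\eta .$$

We now prove, by induction on $t=0,\dots,T$, the following statement. If $h$ ends in $\mathit{start}_{T-t}$, $S\subseteq R(h)$, and $|S|\le q(1-\eta)^{-t}$, then
$$|A(h)|\ge(|S|/q)^\gamma .$$

For $|S|\le q$, which includes the case $t=0$, this follows from Lemma 1.1(c). Otherwise, apply Lemma 3.4 and put $y_i=|S_i|/|S|$. By property 2 and disjointness, every $y_i$ is at most $1-\eta$, so the induction hypothesis applies to every pair $h_i,S_i$. For the same reasons, the second largest $y_i$ lies in $[\eta,1/2]$. Using (2) for this term and $y^\gamma\ge y$ for the others, we get
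$$\sum_i y_i^\gamma\ge\sum_iy_i+L\eta\ge1.$$
Therefore,
$$|A(h)|\ge\sum_i|A(h_i)|\ge(|S|/q)^\gamma\sum_iy_i^\gamma\ge(|S|/q)^\gamma .$$

Finally, $(1-\eta)^{-T}\ge e^{16dq}\ge q^d$, so we may take $h=\mathit{start}_0$ and $S=Z$. The number of agents is at least $q^{(d-1)\gamma}\ge q^{d-2}$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.3 and 3.5, a true formula gives $\mathrm{cov}\le q^3$, and a false formula gives $q^{d-2}\le\mathrm{cov}\le m$. Since $m=q^d$ and the graph has $O(q^6)$ edges, any $d\ge6/\varepsilon$ proves the first claim. For the second, the gap is $q^{d-5}$ and $N=O(q^{d+6})$. The gap exceeds $N^{1-\varepsilon}$ when $d$ is a sufficiently large constant. ∎

### 3.3. Agents versus memory

Kupferman and Shenwald observe that their description of a covering strategy may take more than polynomial space. We show that a large memory can be unavoidable, even with almost one agent per objective.

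**Theorem 3.6.** *For every $0<\varepsilon<1/2$, there are $\delta>0$ and terminal games with arbitrarily large $m$ and $O(m^\varepsilon)$ edges such that:*

1. *$\mathrm{cov}\le m^\varepsilon$;*
2. *Coverer wins with $m$ memoryless agents;*
3. *in every covering tuple with fewer than $m^{1-\varepsilon}$ agents, some agent needs at least $2^{m^\delta}$ memory states.*

*Proof.* Apply the construction, with $d=\lceil6/\varepsilon\rceil$, to the true formula
$$\forall x_1\cdots\forall x_j\,\exists x_{j+1}\cdots\exists x_{2j}\ \bigwedge_{i\in[j]}(x_i\vee\neg x_{j+i})\wedge(\neg x_i\vee x_{j+i}).$$
Lemma 3.3 gives the first two properties. The satisfying assignments are the words $aa$ with $a\in\{0,1\}^j$.

Consider $K$ agents that use at most $M$ states each, where $KM<2^j$. Fix a history $h$ ending in some $\mathit{var}_1$. Suppose that an agent belongs to both $A(h_{aa})$ and $A(h_{a'a'})$, with $a\ne a'$. After $\mathit{var}_{j+1}$, the two histories first differ in a move of Coverer. So the agent has different memory states at $\mathit{var}_{j+1}$ in the two histories.

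Each agent therefore belongs to at most $M$ of the $2^j$ teams $A(h_{aa})$, and one of these teams is empty. The universal player can play the corresponding $a$. Thus the tuple is refutable.

By Lemma 3.5, a covering tuple with $K<m^{1-\varepsilon}$ agents must then have $M\ge2^j/m$. Since $m=O(j^{2d^2})$ for fixed $d$, the third property holds with $\delta=1/(3d^2)$ for all large $j$. ∎

## 4. The Limit of Polynomial-Time Approximation

We now close the distance between the ratios $m^{1-\varepsilon}$ and $m/\log m$, and treat a fixed number of agents. By Theorem 2.2, ratios close to $m/\log m$ can be achieved in quasi-polynomial time. We therefore need a quantitative assumption.

> **(H)** There is $\delta>0$ such that no bounded-error randomized algorithm decides the satisfiability of Boolean circuits $C$ with $n$ inputs in time $2^{\delta n}|C|^{O(1)}$.

The randomized Exponential Time Hypothesis [IP01] implies (H). Hypothesis (H) asks for less, as it concerns arbitrary circuits rather than 3CNF formulas. It is closely related to the assumption $\mathrm{FPT}\ne\mathrm{W[P]}$ [ADF95].

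### 4.1. From circuits to games

A *monotone circuit* consists of inputs and of AND and OR gates. A *set circuit* over $Z$ is a monotone circuit $D$ whose inputs are labeled by subsets of $Z$. It *accepts* $S\subseteq Z$ if it outputs true when each input labeled $P$ receives the truth value of $S\cap P=\emptyset$. Let $\chi(S)$ be the least number of sets, each accepted by $D$ or a singleton, whose union contains $S$.

**Lemma 4.1.** *Given a set circuit over a set $Z$ of size $m$, one can construct in polynomial time a terminal game with objectives $Z$ and $\mathrm{cov}=\chi(Z)$.*

*Proof.* Take the OR of the circuit with inputs labeled $Z\setminus\{z\}$, for all $z\in Z$. This adds just the singletons to the accepted sets. By inserting unary gates, assume that every child of an OR gate is an AND gate.

The graph consists of copies $0,\dots,m-1$ of this circuit, with edges from gates to their children. Let $\mathit{start}_r$ be the output gate of copy $r$. The vertex $\mathit{start}_0$ is initial, and $\mathit{start}_m=\mathit{sink}(Z)$. Coverer owns the OR gates, and Disruptor owns the AND gates and the inputs. Every Disruptor vertex of copy $r$ also has an edge to $\mathit{start}_{r+1}$. An input labeled $P$ has an edge to $\mathit{sink}(Z\setminus P)$.

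One agent can cover an accepted set $S$ by staying on gates and inputs that are true for $S$. Hence $\mathrm{cov}\le\chi(Z)$.

For the converse, we show by induction on $|S|$ that $|A(h)|\ge\chi(S)$ whenever $h$ ends in $\mathit{start}_r$, $S\subseteq R(h)$, and $|S|\le m-r$. This is clear if $S$ is empty or accepted.

Otherwise, descend in copy $r$ through vertices that are false for $S$, keeping $S\subseteq R(h')$ for as long as possible. At an AND gate the descent can always continue. It cannot reach an input, since a false input $P$ meets $S$, whereas the responsibility there is contained in $Z\setminus P$.

So the descent ends at an OR gate, where Lemma 1.1(b) partitions $S$ into *proper* subsets $S_u\subseteq R(h'u)$. From every child $u$, Disruptor can move to $\mathit{start}_{r+1}$. By induction,
$$|A(h)|\ge\sum_u|A(h'u)|\ge\sum_u\chi(S_u)\ge\chi(S).$$
Taking $r=0$ and $S=Z$ completes the proof. ∎

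A set of inputs *satisfies* a monotone circuit if the circuit outputs true when exactly these inputs are true. The next lemma is the hashing construction of Marx [Mar13]. We include a proof in order to record its size.

**Lemma 4.2.** *Given a monotone circuit $B$ with $\lambda\ge2$ inputs and integers $b\ge1$ and $t\ge2$, one can construct a monotone circuit $B'$ on the same inputs, possibly using the constant false, such that:*

1. *every set of at most $b$ inputs that satisfies $B$ also satisfies $B'$;*
2. *if some set of at most $t$ inputs satisfies $B'$, then some set of at most $b$ inputs satisfies $B$.*

*The size of $B'$ is $(t\log\lambda)^{O(b)}|B|$, and the construction takes time polynomial in this bound.*

*Proof.* Identify the inputs with $[\lambda]$, let $\rho=\max\{7,\lceil t^2\log\lambda\rceil\}$, and define
$$B'(X)=\bigwedge_{p\in[\rho]}\ \bigvee_{0\le r_1,\dots,r_b<p}B\big(\{a\in X: a\bmod p\in\{r_1,\dots,r_b\}\}\big).$$
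Property 1 is immediate.

If $|X|\le t$, the product of the positive differences between elements of $X$ is less than $\lambda^{t^2}\le2^\rho$. For $\rho\ge7$, we have $\operatorname{lcm}(1,\dots,\rho)\ge2^\rho$ [Nai82]. So some $p\le\rho$ divides none of the differences. For this $p$, every disjunct applies $B$ to at most $b$ elements of $X$, which proves property 2. ∎

We next encode an assignment as a polynomial. Each objective is attached to $k-1$ evaluation points, and gives one of $k$ colors to each possible value at these points. The values of any polynomial miss one of the colors, and this color names an agent that takes the objective. Codes are also used to create gaps for antimonotone circuits in [Mar13].

**Lemma 4.3.** *Let $C$ be a Boolean circuit with $n$ inputs. Let $k\ge2$ and $b,\kappa,\nu,\mu\geq1$ be integers with $b\kappa\ge n$ and $\max\{b,k-1\}\le\nu\le2^\kappa$. Put*
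$$m=\binom{\nu}{k-1}\mu,\qquad s=\lceil3k(\kappa+\log m)\rceil .$$
*A randomized algorithm, running in time polynomial in $m$, $2^\kappa$, $(\nu s)^b$ and $|C|$, constructs a terminal game with $m$ objectives such that:*

1. *if $C$ is satisfiable, then $\mathrm{cov}\le k$;*
2. *if $C$ is unsatisfiable, then with probability at least $31/32$,*
$$\mathrm{cov}\ge\frac{m}{\nu s+\binom{b-1}{k-1}\mu}.$$

*Proof.* Let $\mathbb F$ be the field with $2^\kappa$ elements, and fix $Y\subseteq\mathbb F$ of size $\nu$. Pad $C$ to $b\kappa$ inputs. We read an assignment $x$ as the list of coefficients of a polynomial $p_x$ over $\mathbb F$ of degree less than $b$.

For every $I\subseteq Y$ of size $b$, we build a monotone circuit $B_I$ with input set $I\times\mathbb F$. By interpolation, $C(x)$ is computed by a circuit of size polynomial in $|C|$ and $b\kappa$ from the bits of the values $p_x(y)$, for $y\in I$. Push the negations to the inputs. Replace each bit of $p_x(y)$, and each negated bit, by the OR of the inputs $(y,a)$ for which the value $a$ makes it true. Finally, take the AND with $\bigwedge_{y\in I}\bigvee_{a\in\mathbb F}(y,a)$.

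The satisfying sets of $B_I$ of size at most $b$ are exactly the sets $\{(y,p_x(y)):y\in I\}$ for which $x$ satisfies $C$. Let $B'_I$ be obtained from Lemma 4.2 with $t=bs$.

The set $Z$ consists of the pairs $z=(J,i)$, where $J\subseteq Y$, $|J|=k-1$, and $i\in[\mu]$. We say that $z$ is *attached* to the points of $J$. For every $z=(J,i)$, $y\in J$ and $a\in\mathbb F$, choose $\mathrm{col}(z,y,a)\in[k]$ independently and uniformly. Define
$$P^j_{y,a}=\{z:\ z\text{ is attached to }y\text{ and }\mathrm{col}(z,y,a)=j\}.$$
We apply Lemma 4.1 to the set circuit
$$D(S)=\bigvee_{j\in[k]}\ \bigwedge_{I\subseteq Y,\ |I|=b}B_I'\big(\{(y,a)\in I\times\mathbb F:\ S\cap P^j_{y,a}=\emptyset\}\big).$$
The constant false is represented by an input labeled $Z$, which is false for every nonempty $S$. Since $k,\kappa\le s$ and $b\le\nu$, the size of $D$ is $(\nu s)^{O(b)}2^\kappa|C|^{O(1)}$. This gives the time bound.

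Suppose first that $x$ satisfies $C$. For $j\in[k]$, let $S_j=Z\setminus\bigcup_{y\in Y}P^j_{y,p_x(y)}$. By Lemma 4.2(1) and monotonicity, $D$ accepts $S_j$. Every $z$ is attached to only $k-1$ points, so the colors $\mathrm{col}(z,y,p_x(y))$ miss some $j$, and then $z\in S_j$. Hence $\mathrm{cov}\le k$.

Suppose now that $C$ is unsatisfiable. Call the coloring *bad* if there are a point $y$, a color $j$, a set of $s$ objectives attached to $y$, and a set of $s$ values, such that none of the $s^2$ corresponding colors at $y$ equals $j$. The probability of a bad coloring is at most
$$\nu k\,(2^\kappa m)^s e^{-s^2/k}\le\nu k\,(2^\kappa m)^{-2s}\le k2^{-s}\le k2^{-3k}\le 1/32 .$$

Assume that the coloring is not bad, and let $S\ne\emptyset$ be accepted through the disjunct $j$. Call $y$ *heavy* if at least $s$ members of $S$ are attached to it. For a heavy $y$, fewer than $s$ values $a$ have $S\cap P^j_{y,a}=\emptyset$.

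If there were a set $I$ of $b$ heavy points, then at most $bs$ inputs would satisfy $B'_I$. By Lemma 4.2(2), at most $b$ inputs would satisfy $B_I$, and $C$ would be satisfiable. So at most $b-1$ points are heavy.

At most $\nu s$ members of $S$ are attached to a point that is not heavy. At most $\binom{b-1}{k-1}\mu$ are attached only to heavy points. Thus every accepted set, and every singleton, has size at most $\nu s+\binom{b-1}{k-1}\mu$. The bound follows from Lemma 4.1. ∎

### 4.2. The optimal ratio

**Theorem 4.4.** *Assume (H). For every $a\ge1$, there is a constant $k$ such that no algorithm running in time $O(N^a)$ distinguishes, for all sufficiently large $m$, terminal games with $\mathrm{cov}\le k$ from those with $\mathrm{cov}\ge m/(6k^2\log m)$. In particular, no polynomial-time algorithm approximates $\mathrm{cov}$ within $o(m/\log m)$.*

*Proof.* Fix $k\geq2$. For large $n$, apply Lemma 4.3 with
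$$b=\nu=k-1,\qquad\kappa=\lceil n/b\rceil,\qquad\mu=2^\kappa.$$
Then $m=2^\kappa$, $s=6k\log m$, and $\binom{b-1}{k-1}=0$, so the lemma produces the stated gap.

As $k$ is fixed, $(\nu s)^b$ is polynomial in $n$. An algorithm as in the statement would therefore decide satisfiability, with bounded error, in time $2^{O(an/b)}|C|^{O(1)}$. The constant in the first exponent does not depend on $k$, so a sufficiently large $k$ contradicts (H).

An algorithm with ratio $r(m)=o(m/\log m)$ would distinguish the two cases for every fixed $k$, since $k\cdot r(m)<m/(6k^2\log m)$ for all large $m$. ∎

Theorem 2.2 achieves the ratio $\lceil m/(a\log m)\rceil$ in polynomial time for every constant $a>0$. So under (H), the threshold is $\Theta(m/\log m)$.

### 4.3. CGs with a fixed number of agents

In Theorem 4.4, the number of agents depends on the running time. The next bound holds for each $k$ separately, including $k=2$.

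**Theorem 4.5.** *Assume (H). For every $k\ge2$ and $0<\varepsilon<1/2$, no polynomial-time algorithm distinguishes, for all sufficiently large $m$, terminal games with $\mathrm{cov}\le k$ from those with $\mathrm{cov}\ge m^{1-1/k-\varepsilon}$.*

*Proof.* For large $n$, apply Lemma 4.3 with
$$b=\kappa=\lceil\sqrt n\rceil,\qquad\nu=\mu=2^{\lceil n^{1/4}\rceil}.$$
Then $m=\Theta(\nu^k)$ and $s=O(\sqrt n)$. Hence
$$\nu s+\binom{b-1}{k-1}\mu\le\nu\cdot n^{O(k)}=m^{1/k+o(1)},$$
which gives the stated gap. The reduction takes time $2^{O(n^{3/4})}|C|^{O(1)}$. Following it by a polynomial-time algorithm gives a running time of the same form, contradicting (H). ∎

The graphs in this reduction are superpolynomial in $m$. Unlike the gap in Theorem 3.1, this gap is polynomial in the number of objectives but not in the size of the game.

## 5. Discussion

The PSPACE lower bound of [KS26] survives a multiplication of the number of agents by $m^{1-\varepsilon}$, and so does the need for a large memory. Under (H), polynomial time improves on the trivial ratio $m$ by a logarithmic factor and no more. All the lower bounds hold in games that are acyclic apart from their sinks, so the difficulty lies entirely in dividing the objectives among the agents.

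For a fixed number $k$ of agents, we do not know whether the exponent $1-1/k$ is optimal, or whether a polynomial gap is NP-hard. The only random choice in Section 4 is the coloring. An explicit coloring with the same parameters would allow the deterministic version of (H) to be used instead.

Our lower bounds show that small teams have no covering strategy. CGs need not be determined [KS26], so this does not give Disruptor one strategy that defeats all small teams. Approximating the largest team that such a strategy can defeat is a separate problem. So is the case of communicating agents, since Lemma 1.1(b) relies on teams being independent once they separate.
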